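# Localization and Polylogarithmic Updates for Optimal Control Problems with Measurable Coefficients

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study discretized linear-quadratic control problems for scalar, uniformly elliptic or parabolic equations whose coefficients are only bounded and measurable. Either the control or the observation is distributed, and the other acts through arbitrary pointwise weights. We assume Neumann conditions, uniformly refined meshes, mass lumping, a discrete maximum principle, and a time step of at most $h^2$. We construct a multigrid representation of the solution in nearly linear time. Afterwards, changing the data at one point, or evaluating the new solution at one point, takes polylogarithmically many operations. All bounds are independent of the regularization parameter and of the weights. The analysis rests on a cut-off theorem in the domain of the state operator which preserves zero sets and which fails for elliptic systems. As a consequence, a Kalman filter for such an equation, driven by white noise, needs only polylogarithmic work per point observation after the setup.

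**Key words.** multigrid methods, robust methods, optimal control, measurable coefficients, localization, Kalman filter

**AMS subject classifications.** 65N55, 65M55, 49M25, 93E11

## 1. Introduction

Our subject is the minimization of

$$\frac12\int_\Omega O\,(y-y_d)^2\,dx+\frac\alpha2\int_\Omega u^2\,dx$$

over all states $y$ and controls $u$ with

$$-\operatorname{div}(\sigma\nabla y)+b\,y=B\,u\quad\text{in }\Omega,\qquad \sigma\nabla y\cdot n=0\quad\text{on }\partial\Omega,$$

and the corresponding parabolic problem. The coefficients $\sigma$ and $b$ are measurable, bounded and uniformly positive. The weights $O\ge0$ and $B\ge0$ describe where, and how strongly, one observes and acts. One of them equals 1. The other is arbitrary, and so is $\alpha>0$.

For $\sigma=b=O=B=1$, Schöberl, Simon and Zulehner [15] proved multigrid convergence, robust in $\alpha$, under full elliptic regularity. They regarded that problem as a model for general coercive state equations, for boundary control or observation, and for the subproblems created by inequality constraints. Such subproblems have the form above. An active set step for control bounds produces a weight $B$, and a penalty step for state bounds produces a weight $O$. These weights have no regularity, and they change from one subproblem to the next.

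Two questions arise. Does robustness survive when neither the coefficients nor the weights are regular? And must the problem be solved again when they change? For the discretizations described in Section 2 we prove the following.

*Let $\ell$ be the logarithm of the number of unknowns divided by the tolerance. A multigrid representation of the solution can be computed with $c\ell^c$ operations per unknown. After that, a change of the coefficients, the weights or the target at one point costs $c\ell^c$ operations, and so does the evaluation of the current solution at one point. The constant $c$ does not depend on $\alpha$ or on the weights, and it depends on the coefficients only through their upper and lower bounds.*

For distributed control and observation, the theory of [15] was developed further in [3] and extended to partial regularity in [16]. Less is known for general weights. The preconditioner of [10] for limited observation is robust, but it needs $H^2$-regularity and a solver for a weighted fourth-order problem. For control constraints, the multigrid preconditioner of [5] requires a sufficiently fine coarsest mesh, and the recent spectral bounds of [6] deteriorate as $\alpha\to0$. In filtering, the sparse approximations of [7], [11] have nearly linear cost per time step, and the quantification of the error is left open in [7].

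For the state equation alone, measurable coefficients can be handled by localized multiscale bases [9], [12], [14]. The work closest to ours is that of Owhadi, Zhang and Berlyand [13], who localize minimizers of $\|\operatorname{div}\sigma\nabla v\|_{L^2}$ under interpolation conditions at separated points. We need localization for the same energy plus an arbitrary weighted $L^2$-term, which may force $v$ to vanish on any set.

The obstacle is that the two terms call for different cut-offs. Multiplication by a smooth function $\chi$ preserves the zeros of $v$, but $\operatorname{div}\sigma\nabla(\chi v)$ need not lie in $L^2$. Adding a corrector repairs this and destroys the zeros. Theorem 3.1 achieves both goals, up to logarithmic factors, by a construction which is nonlinear in $v$. Proposition 5.3 shows that this is impossible for elliptic systems. The nonlinear construction is used only in the analysis, and the resulting solver is linear.

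Several ideas are borrowed. Cut-offs which respect zero sets are familiar from Netrusov's work on spectral synthesis in Sobolev spaces, see [1]. The passage from stable decompositions to exponential decay follows [8]. Coarse operators defined by penalized cell averages go back to block spin renormalization, see [2].

The result is a complexity bound in exact arithmetic. The powers of the logarithm are large, and we make no claim about practical efficiency.

Section 2 introduces the discretization and two technical lemmas, whose proofs are deferred to an appendix. Section 3 contains the cut-off theorem and the localization property. The multigrid method and the main theorem follow in Section 4. Section 5 treats the applications and the counterexample.

## 2. Framework and basic estimates

**The discrete problem.** Let $\Omega\subset\mathbb R^d$ be a bounded Lipschitz polytopal domain. Let $\mathcal T_0,\dots,\mathcal T_K$, $K\ge1$, be shape-regular simplicial meshes obtained by uniform refinement, and put $h=2^{-K}$. Functions on the $N$ nodes $x_i$ of $\mathcal T_K$ carry the lumped inner product $(v,w)=\sum_i m_iv_iw_i$. We orient each edge $e=(e^-,e^+)$, give it the weight $h^d$, and set

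$$(\nabla v)_e=h^{-1}\big(v(e^+)-v(e^-)\big).$$

A star denotes the adjoint. The discrete elliptic operator is $A=\nabla^*a\nabla+b$, where $a$ is a function on the edges and $b$ is a function on the nodes.

**Assumption (M).** There is a constant $\kappa\ge1$ such that

$$0\le a\le\kappa,\qquad \kappa^{-1}\le b\le\kappa,\qquad (a\nabla v,\nabla v)\ge\kappa^{-1}\|\nabla v\|^2\quad\text{for all }v.$$

Lumped linear finite elements satisfy (M) whenever the off-diagonal entries of the stiffness matrix are nonpositive. On nonobtuse meshes this holds for every scalar measurable $\sigma$ with positive upper and lower bounds.

We treat two cases together.

- In the *parabolic case* the time step is $\tau=4^{-J}$ with an integer $J\ge K$, and the number $n_t$ of steps is a multiple of $4^J$. The set of points is $Z=\{1,\dots,n_t\}\times\{\text{nodes}\}$, and all weights in the inner products are multiplied by $\tau$. We put $(\partial v)_n=(v_n-v_{n-1})/\tau$ with $v_0=0$. The coefficients may vary arbitrarily with $n$, subject to (M).
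- In the *elliptic case* $Z$ is the set of nodes, $\partial=0$, $n_t=1$ and $J=K$. Here $\tau=h^2$ is only an abbreviation, and all references to time are to be omitted.

Let

$$P_0=\partial+\nabla^*a\nabla,\qquad P=P_0+b .$$

The discrete control problem reads

$$\text{minimize}\quad \tfrac12\big(O(y-y_d),y-y_d\big)+\tfrac\alpha2\|u\|^2\quad\text{subject to}\quad Py=Bu,\tag{2.1}$$

with diagonal $O,B\ge0$. Weights concentrated on boundary nodes give lumped boundary observation or Neumann boundary control.

If $B=I$, then $(P^*P+\alpha^{-1}O)y=\alpha^{-1}Oy_d$. If $O=I$, then $y=y_d-P^*p$ and $u=\alpha^{-1}Bp$, where $(PP^*+\alpha^{-1}B^2)p=Py_d$. After reversal of time, $P^*$ has the same form as $P$. Both optimality systems therefore reduce to

$$Hv=f,\qquad H=P^*P+D,\qquad D\ge0\ \text{diagonal}.\tag{2.2}$$

Nothing else will be assumed about $D$.

The letter $c$ stands for constants which depend only on $\kappa$, $\mathcal T_0$ and the shape regularity. The letter $\Lambda$ stands for quantities of the form $cJ^c$. Both may change from line to line.

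**Cells and norms.** Assign each node to one element of $\mathcal T_K$ containing it. For $k<K$, a spatial cell of level $k$ consists of all nodes assigned to descendants of one element of $\mathcal T_k$; empty cells are discarded. For $k\ge K$, a spatial cell is a single node. A *cell* of level $k\in\{0,\dots,J\}$ is the product of a spatial cell and one of the consecutive blocks of $4^{J-k}$ time steps.

These partitions are nested, and the cells of level $J$ are points. Cells of level $k$ have measure comparable to

$$\omega_k=2^{-d\min(k,K)}\,4^{-k},$$

where the last factor is absent in the elliptic case. On level $k$ we use the metric

$$\rho_k\big((n,x_i),(n',x_{i'})\big)=\max\big(2^{\min(k,K)}|x_i-x_{i'}|,\ 4^k\tau|n-n'|\big).$$

In this metric, cells of level $k$ have bounded diameter, points coupled by $P$ have bounded distance, and a ball of radius $r\ge1$ meets at most $cr^{d+1}$ cells. For a cell $Q$ of level $k$, let $B_r(Q)$ be its $r$-neighborhood in $\rho_k$. Distances between cells are measured between representative points, chosen in the same way in each time block.

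Let $v_Q$ be the mean of $v$ on $Q$, and let $\Pi_k$ be the orthogonal projection which replaces $v$ by its means on level $k$. Put

$$\lambda_k=4^k,\qquad \|v\|_k=\|(P_0+\lambda_k)v\|.$$

Since $(P_0v,v)\ge\kappa^{-1}\|\nabla v\|^2$, we have

$$\|v\|_k^2\ge\|P_0v\|^2+2\kappa^{-1}\lambda_k\|\nabla v\|^2+\lambda_k^2\|v\|^2 .\tag{2.3}$$

Moreover, $\|v\|\le\kappa\|Pv\|$, $\|P_0v\|\le c\|Pv\|$ and $\|P\|\le c/\tau$. In particular, $H\ge\kappa^{-2}I$.

**LEMMA 2.1.** *For $0\le k\le J$,*

$$\|v-\Pi_kv\|^2\le c\lambda_k^{-1}\|P_0v\|\,\|v\|.$$

*For $k\le K$ and $r\ge1$, with summation over the cells of level $k$,*

$$\sum_Q\|v-v_Q\|_{L^2(B_r(Q))}^2\le c\,r^{d+3}\lambda_k^{-1}\|P_0v\|\,\|v\|.$$

The multigrid method will be built from the operators

$$H_k=H+\lambda_k^2\Pi_k,\qquad G_k=H_k^{-1}.$$

By Lemma 2.1, $\lambda_k^2\|v\|^2\le\lambda_k^2\|\Pi_kv\|^2+c\lambda_k\|P_0v\|\|v\|$. Young's inequality then gives

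$$c^{-1}(H_kv,v)\le\|v\|_k^2+(Dv,v)\le c\,(H_kv,v).\tag{2.4}$$

**Smoothing operators.** In this paragraph the time index runs through all of $\mathbb Z$, and the coefficients are continued constantly at both ends. Estimate (2.3) and Lemma 2.1 remain valid for $v\in L^2$. For $0\le j\le K$ put

$$R_j=\lambda_j(\lambda_j+P_0)^{-1}.$$

The matrix $P_0$ has nonpositive off-diagonal entries and vanishing row sums. A Neumann series shows that $R_j$ is causal, has nonnegative entries, and satisfies $R_j1=1$. By (2.3), $\|R_j\|\le1$.

For an integer $q$ define $S_j=R_j^q$, $S_{K+1}=I$, and

$$U_j=\frac{3}{4\lambda_j}\sum_{s=1}^qR_{j+1}^sR_j^{q+1-s}\quad(j<K),\qquad U_K=\frac1{\lambda_K}\sum_{s=1}^qR_K^s .$$

These operators commute with $P_0$. From $R_{j+1}-R_j=\frac3{4\lambda_j}P_0R_{j+1}R_j$ and $I-R_K=\lambda_K^{-1}P_0R_K$ we obtain

$$P_0U_j=S_{j+1}-S_j,\qquad I=S_k+\sum_{j=k}^KP_0U_j .\tag{2.5}$$

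The *far part* of a matrix on level $j$ consists of its entries at $\rho_j$-distance greater than $r$, where an edge is located at its initial point. The remaining entries form the *near part*.

**LEMMA 2.2.** *There is an integer $q\le cJ$ such that the following holds for $0\le j\le K$.*

(a) $\|S_j\nabla^*\|+\|P_0U_j\nabla^*\|\le c\lambda_j^{1/2}$.

(b) *The operators $S_j$, $\lambda_jU_j$, $\lambda_j^{-1/2}S_j\nabla^*$ and $\lambda_j^{1/2}U_j\nabla^*$ map $L^2$ to $L^\infty$ with norm at most $\Lambda\omega_j^{-1/2}$.*

(c) *For every $M$ there is a constant $c_M$ such that, for $r=c_MJ$, the far parts of $R_j$, $S_j$, $U_j$ and $U_j\nabla^*$ have absolute row and column sums at most $\tau^M$.*

We fix $M$ sufficiently large in terms of $d$, and with it $r$. Quantities which carry the factor $\tau^M$ are called *negligible*. They will be multiplied only by $\Lambda$ and by fixed powers of $1/\tau$, which arise from applying $P_0$ or from passing between $L^2$ and $L^\infty$.

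## 3. A cut-off theorem and the localization property

**THEOREM 3.1 (Cut-off).** *Suppose that (M) holds. Let $0\le k\le J$, and let $\chi:Z\to[0,1]$ be 1-Lipschitz with respect to $\rho_k$. For every $v$ there is a function $w$ with*

$$|w|\le\Lambda|v|\quad\text{pointwise},\qquad \|w\|_k\le\Lambda\|v\|_k,$$

*such that $w(x)=\chi(x)v(x)$ whenever $\chi$ is constant on the $\rho_k$-ball of radius $cJ$ around $x$.*

*Proof.* We have $|\partial\chi|\le\lambda_k$ between consecutive time steps, and $|\nabla\chi|\le c\lambda_k^{1/2}$. If $k>K$, then $\|\nabla^*a\nabla\|\le c\lambda_k$, and $w=\chi v$ has the required properties. So let $k\le K$.

We may work on the whole time axis. Extend $\chi$ constantly in time, extend $(P_0+\lambda_k)v$ by zero, and apply $(P_0+\lambda_k)^{-1}$. By causality this extends $v$, with the same norm and with $v_n=0$ for $n\le0$. A function $w$ with $|w|\le\Lambda|v|$ also vanishes for $n\le0$, so restriction to $Z$ does not increase its norm.

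*Step 1: Correctors.* The product rules

$$\partial(\chi v)_n=\chi_n(\partial v)_n+v_{n-1}(\partial\chi)_n,\qquad \nabla(\chi v)_e=\chi(e^+)(\nabla v)_e+v(e^-)(\nabla\chi)_e$$

give

$$P_0(\chi v)=g+\nabla^*F,\qquad F_e=v(e^-)\,(a\nabla\chi)_e,$$

with $\|g\|\le\|P_0v\|+c\lambda_k^{1/2}\|\nabla v\|+\lambda_k\|v\|\le c\|v\|_k$.

For a cell $Q$ of level $j\in\{k,\dots,K\}$, let $F_Q$ equal $a\nabla\chi$ on the edges starting in $Q$ and zero elsewhere. Put

$$\psi_Q=U_j\nabla^*F_Q,\qquad F_j=\sum_{Q\text{ of level }j}v_QF_Q .$$

By Lemma 2.1 and (2.3),

$$\|F-F_j\|\le c\lambda_k^{1/2}\|v-\Pi_jv\|\le c\lambda_j^{-1/2}\|v\|_k .$$

Identity (2.5) yields

$$P_0\Big(\chi v-\sum_{j=k}^K\sum_Qv_Q\psi_Q\Big)=g+S_k\nabla^*F+\sum_{j=k}^KP_0U_j\nabla^*(F-F_j).$$

Since $\|F\|\le c\lambda_k^{1/2}\|v\|$, Lemma 2.2(a) shows that

$$\Big\|P_0\Big(\chi v-\sum_{j=k}^K\sum_Qv_Q\psi_Q\Big)\Big\|\le\Lambda\|v\|_k .\tag{3.1}$$

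Next, $\|F_Q\|\le c(\lambda_k\omega_j)^{1/2}$ and $P_0\psi_Q=(S_{j+1}-S_j)\nabla^*F_Q$. Lemma 2.2(b) therefore gives

$$|\psi_Q|+\lambda_j^{-1}|P_0\psi_Q|\le\Lambda(\lambda_k/\lambda_j)^{1/2}.\tag{3.2}$$

For $j=K$ we have also used $|\nabla^*F_Q|\le c(\lambda_K\lambda_k)^{1/2}$.

Replacing $U_j\nabla^*$ by its near part causes negligible changes in (3.1) and (3.2). We may thus assume that $\psi_Q$ is supported in $B_r(Q)$. The remaining task is to remove $\psi_Q$ from the places where $|v|$ is much smaller than $|v_Q|$.

*Step 2: Where $v$ differs from its mean.* Put $\hat Q=B_{3r}(Q)$. By (2.5),

$$v-v_Q=(S_jv-v_Q)+\sum_{i=j}^KU_iP_0v .\tag{3.3}$$

For cells $Q$ of level $j$ and $Q'$ of level $i$, define

$$\beta_Q=\max_{\hat Q}|S_jv-v_Q|,\qquad \delta_{Q'}=\max_{Q'}|U_iP_0v| .$$

Recall that $S_j1=1$. By Lemma 2.2(b), the near part of $S_j$ contributes at most $\Lambda\omega_j^{-1/2}\|v-v_Q\|_{L^2(B_{4r}(Q))}$ to $\beta_Q$. The near part of $U_i$ contributes at most $\Lambda\lambda_i^{-1}\omega_i^{-1/2}\|P_0v\|_{L^2(B_r(Q'))}$ to $\delta_{Q'}$. After squaring and summing, the far parts contribute negligible multiples of $\|v\|^2$. Lemma 2.1 and (2.3) now give, on each level,

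$$\sum_Q\lambda_j\lambda_k\,\omega_j\,\beta_Q^2\le\Lambda\|v\|_k^2,\qquad \sum_{Q'}\lambda_i^2\,\omega_i\,\delta_{Q'}^2\le\Lambda\|v\|_k^2 .\tag{3.4}$$

*Step 3: Modified correctors.* For each cell $Q$ of level $j$ we construct a function $\varphi_Q$, supported in $\hat Q$, such that

$$|v_Q\varphi_Q|\le\Lambda|v|\tag{3.5}$$

and

$$\|v_QP_0(\psi_Q-\varphi_Q)\|^2\le\Lambda\Big(\lambda_j\lambda_k\omega_j\beta_Q^2+\omega_jv_Q^2+\sum_{i=j}^K\ \sum_{Q'\cap\hat Q\ne\emptyset}\lambda_i^2\omega_i\delta_{Q'}^2\Big).\tag{3.6}$$

If $|v_Q|\le4\beta_Q$, take $\varphi_Q=0$. Then (3.6) follows from (3.2).

Now let $|v_Q|>4\beta_Q$. Call a cell $Q'$ of level $i\in\{j,\dots,K\}$ *bad* if it meets $\hat Q$ and

$$\delta_{Q'}>\frac{|v_Q|}{4(K+1)} .$$

Let $Q^\circ$ be $\hat Q$ with all bad cells removed. By (3.3),

$$|v|\ge|v_Q|/2\quad\text{on }Q^\circ .\tag{3.7}$$

We surround the bad cells by an absorbing potential. Let $V(x)$ be the largest $\lambda_i$ such that $x\in B_r(Q')$ for some bad cell $Q'$ of level $i$, and let $V(x)=0$ if there is no such cell. Define $z\in L^2$ by

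$$(P_0+\lambda_j+V)z=s,\qquad s=1_{\{V=0\}}(P_0+\lambda_j)\psi_Q .$$

Because the off-diagonal entries of $P_0$ are nonpositive, Kato's inequality holds:

$$(P_0+\lambda_j+V)|z|\le|s| .\tag{3.8}$$

Together with (3.2) it gives $|z|\le\lambda_j^{-1}R_j|s|\le\Lambda$. Since $s$ is supported in $B_{2r}(Q)$, it also shows that the $L^2$-norm of $z$ outside $\hat Q$ is negligible.

For a bad cell $Q'$ of level $i$, (3.8) implies

$$(P_0+\lambda_i)|z|\le|s|+(\lambda_i-V)|z| .$$

The right-hand side is nonpositive on $B_r(Q')$ and at most $\Lambda\lambda_i$ elsewhere. Applying $\lambda_i^{-1}R_i$ and Lemma 2.2(c), we find that $z$ is negligible on $Q'$.

Set $\varphi_Q=1_{Q^\circ}z$. Then (3.5) follows from (3.7), and $\|P_0(z-\varphi_Q)\|$ is negligible. Furthermore,

$$(P_0+\lambda_j)(\psi_Q-z)=1_{\{V>0\}}(P_0+\lambda_j)\psi_Q+Vz .$$

The modulus of the right-hand side is at most $\Lambda V$, since $V\ge\lambda_j$ wherever $V>0$. Hence, by (2.3),

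$$\|P_0(\psi_Q-z)\|^2\le\Lambda\|V\|^2\le\Lambda\sum_{i=j}^K\ \sum_{Q'\text{ bad of level }i}\lambda_i^2\omega_i .$$

Multiply by $v_Q^2$ and use $|v_Q|\le\Lambda\delta_{Q'}$ for bad cells. This proves (3.6).

*Step 4: Summation.* Define

$$w=\chi v-\sum_{j=k}^K\sum_Qv_Q\varphi_Q .$$

Each point belongs to at most $\Lambda$ of the sets $B_{4r}(Q)$, counted over all levels. So (3.5) gives $|w|\le\Lambda|v|$. For the same reason, (3.1), (3.4) and (3.6) give $\|P_0w\|\le\Lambda\|v\|_k$. Together these bounds imply $\|w\|_k\le\Lambda\|v\|_k$.

Finally, $\varphi_Q=0$ if $F_Q=0$. Thus $w$ differs from $\chi v$ only within $\rho_k$-distance $3r+c$ of an edge on which $\chi$ is not constant. ∎

The pointwise bound implies $(Dw,w)\le\Lambda(Dv,v)$ for every diagonal $D\ge0$. This is why none of the following estimates depends on $D$.

**THEOREM 3.2 (Localization property).** *Suppose that (M) holds. For every diagonal $D\ge0$ and all cells $Q,Q'$ of level $k$,*

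$$\|1_{Q'}G_k1_Q\|\le\Lambda\,\lambda_k^{-2}\exp\big(-\rho_k(Q,Q')/\Lambda\big).$$

*Proof.* Let $L$ be a large constant multiple of $J$. Let $t(x)$ be the $\rho_k$-distance from $x$ to $Q$, and put $\bar t=\operatorname{dist}(t,4L\mathbb Z)$. Consider the two families of shells

$$Z_0=\{\bar t\le L/4\},\qquad Z_1=\{\bar t\ge7L/4\}.$$

Let $\chi$ be 0 for $\bar t\le L/2$, 1 for $\bar t\ge3L/2$, and linear in $\bar t$ in between. Theorem 3.1 splits every $v$ as $w+(v-w)$, where $w$ vanishes on $Z_0$ and $v-w$ vanishes on $Z_1$. By (2.4), both terms have $H_k$-norm at most $\Lambda\|v\|_{H_k}$.

Let $\Theta_i$ be the $H_k$-orthogonal projection onto the functions vanishing on $Z_i$, and let $\Theta=(\Theta_0+\Theta_1)/2$. Then

$$\|v\|_{H_k}^2=(\Theta_0v,w)_{H_k}+(\Theta_1v,v-w)_{H_k}\le\Lambda\,(\Theta v,v)_{H_k}^{1/2}\,\|v\|_{H_k}.$$

So the spectrum of $\Theta$ lies in $[1/\Lambda,1]$, and

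$$G_kf=\sum_{s\ge0}(I-\Theta)^s\,\Theta G_kf .$$

By (2.3) and (2.4), the term with index $s$ has $L^2$-norm at most $c\lambda_k^{-2}(1-1/\Lambda)^s\|f\|$.

The operator $\Theta_iG_k$ is the inverse of the principal submatrix of $H_k$ on $Z\setminus Z_i$, extended by zero. Since $H_k$ couples only points at bounded distance, this submatrix splits into blocks on which $t$ varies by at most $4L$. Also $\Theta_i=(\Theta_iG_k)H_k$. For $f$ supported in $Q$, the term with index $s$ is therefore supported in $\{t\le5L(s+1)\}$. Summing over the terms which reach $Q'$ proves the estimate. ∎

## 4. A multigrid method and its complexity

**The exact cycle.** Put $\Pi_{-1}=0$, $H_{-1}=H$ and $G=G_{-1}=H^{-1}$. On the range of $\Pi_k$ define

$$C_k=\lambda_k^2\,\Pi_kG_k\Pi_k,\qquad E_k=\Pi_k-\tfrac1{16}\Pi_{k-1},\qquad T_k=(I-C_kE_k)^{-1}.$$

We represent these operators in the basis of normalized indicator functions of cells. Note that $0\le C_k\le I$.

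**LEMMA 4.1.** *There is a number $\vartheta\le1-1/c$ such that $0\le E_k^{1/2}C_kE_k^{1/2}\le\vartheta I$ for all $k$. Moreover,*

$$C_{k-1}=\tfrac1{16}\Pi_{k-1}T_kC_k\Pi_{k-1}.\tag{4.1}$$

*If $g_J=G_Jf$, $v_{-1}=0$, and*

$$g_{k-1}=\Pi_{k-1}T_kg_k\quad(k=J,\dots,1),\qquad v_k=T_k\big(g_k+\tfrac1{16}C_kv_{k-1}\big)\quad(k=0,\dots,J),\tag{4.2}$$

*then $v_J=Gf$.*

*Proof.* We have $H_k=H_{k-1}+\lambda_k^2E_k$. By (2.4), or by $H\ge\kappa^{-2}I$ if $k=0$, we also have $H_{k-1}\ge c^{-1}\lambda_k^2I$. Hence $H_k\ge(1+c^{-1})\lambda_k^2E_k$, which proves the first claim.

The resolvent identity $G_{k-1}=G_k+\lambda_k^2G_kE_kG_{k-1}$ gives

$$\Pi_kG_{k-1}=T_k\Pi_kG_k .$$

This implies (4.1) and, by induction, $g_k=\Pi_kG_kf$. The function $v=Gf$ satisfies $v=G_{k-1}(f+\lambda_{k-1}^2\Pi_{k-1}v)$. Applying $\Pi_k$ shows that the functions $\Pi_kv$ obey the recursion for $v_k$. ∎

The recursion (4.2) is a V-cycle. Since $\frac{15}{16}I\le E_k\le I$ on the range of $\Pi_k$, each application of $T_k$ can be carried out by the iteration $z\mapsto g+C_kE_kz$, which converges at the uniform rate $\vartheta$. This iteration plays the role of the smoother.

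On the finest level put $\mu=\lambda_J^2=\tau^{-2}$, and choose $c_1$ with $\|P\|^2\le c_1\mu$. Then

$$H_J=\mu(W^{-1}-Y),\qquad W=\big(\mu^{-1}D+(c_1+1)I\big)^{-1},\qquad Y=c_1I-\mu^{-1}P^*P .$$

Here $W$ is diagonal and $\|W\|\|Y\|\le c_1/(c_1+1)$. Therefore $C_J=\sum_{s\ge0}(WY)^sW$.

**The computable cycle.** Fix an integer $\nu$. Let $[X]_\nu$ be the matrix $X$ with all entries between cells at distance greater than $\nu$ deleted. The method has three stages.

1. *Coarse operators.* Set $\tilde C_J=\sum_{s=0}^\nu(WY)^sW$ and $\tilde G_J=\mu^{-1}\tilde C_J$. Recursively, let
$$\tilde T_k=\sum_{s=0}^\nu(\tilde C_kE_k)^s,\qquad \tilde C_{k-1}=\tfrac1{16}\big[\Pi_{k-1}\tilde T_k\tilde C_k\Pi_{k-1}\big]_\nu .$$
2. *Cycle.* Carry out (4.2) with $\tilde C_k$ and $\tilde T_k$, starting from $g_J=\tilde G_J^2f$.
3. *Final smoothing.* Set $\hat v=\tilde G_J\big(f+\mu\tilde G_Jf+\mu^2v_J\big)$.

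We write $\hat v=\hat Gf$. For $0<\varepsilon<1$ put

$$\ell=\log\frac{2n_t}{\tau\varepsilon}.$$

**THEOREM 4.2 (Accuracy).** *Suppose that (M) holds. There is a choice $\nu\le c\ell^c$, independent of $D$, such that*

$$\|H(\hat G-G)H\|\le\varepsilon .\tag{4.3}$$

*Proof.* Let $e_k=\|\tilde C_k-C_k\|$. Then $e_J\le ce^{-\nu/c}$. As long as $e_k$ is below a fixed small constant, Lemma 4.1 and a comparison of the Neumann series give

$$\|\tilde T_k-T_k\|\le c\,(e_k+e^{-\nu/c}).$$

A truncated matrix has at most $c\nu^{d+1}$ entries in each row and column. Hence $\|[X]_\nu\|\le c\nu^{d+1}\|X\|$. By Theorem 3.2 and the Schur test,

$$\|C_k-[C_k]_\nu\|\le\Lambda e^{-\nu/\Lambda}.$$

With (4.1) it follows that

$$e_{k-1}\le c\nu^{d+1}\big(e_k+\Lambda e^{-\nu/\Lambda}\big).$$

By induction, all errors in $\tilde C_k$ and $\tilde T_k$ are at most

$$\eta=(c\nu^{d+1})^{J+1}\Lambda e^{-\nu/\Lambda},$$

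provided that $\eta$ is small.

Let $\tilde G$ be the operator obtained from the cycle of Lemma 4.1 by using $\tilde G_J$, $\tilde C_k$ and $\tilde T_k$. The cycle consists of $O(J)$ uniformly bounded steps, so $\|\tilde G-G\|\le c^J\eta$. Two applications of the resolvent identity, and the definition of $\hat G$, give

$$G=G_J+G_J(\mu I+\mu^2G)G_J,\qquad \hat G=\tilde G_J+\tilde G_J(\mu I+\mu^2\tilde G)\tilde G_J .\tag{4.4}$$

The self-adjoint difference $\Delta=G_J-\tilde G_J$ satisfies

$$H_J\Delta=(YW)^{\nu+1},\qquad H_J\Delta H_J=\mu(YW)^\nu Y(I-WY).$$

Since $H=H_J-\mu I$ commutes with $H_J$ and $\|HG_J\|\le1$, we conclude that

$$\|H\Delta\|=\|\Delta H\|\le e^{-\nu/c},\qquad \|H\Delta H\|\le c\mu e^{-\nu/c}.$$

Subtracting the two formulas in (4.4) now yields $\|H(\hat G-G)H\|\le\mu^2c^J\eta$. Because $J\le\ell$ and $\log\mu\le2\ell$, this is at most $\varepsilon$ for some $\nu\le c\ell^c$. ∎

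We can now prove the main result. An operation means an exact arithmetic operation, a comparison or a memory access.

**THEOREM 4.3 (Robust solution with local updates).** *Suppose that (M) holds, and let $D\ge0$ be an arbitrary diagonal matrix. There is a deterministic data structure which represents an approximation $\hat v$ of the solution $v$ of (2.2) with*

$$\|H\hat v-f\|\le\varepsilon\|v\|,\tag{4.5}$$

*and which has the following worst-case costs.*

(a) *The setup takes at most $cNn_t\ell^c$ operations. If $a$, $b$, $D$ and $f$ are initially independent of time, $cN\ell^c$ operations suffice.*

(b) *Changing one value of $a$, $b$, $D$ or $f$ takes at most $c\ell^c$ operations.*

(c) *Evaluating $\hat v$ at one point takes at most $c\ell^c$ operations.*

*After any number of changes, (4.5) holds for the current data, provided that they satisfy (M) and $D\ge0$.*

*Proof.* Since $H\hat v-f=H(\hat G-G)Hv$, estimate (4.5) follows from (4.3).

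For each cell of level $k$ we store its row of $\tilde C_k$ and its value of $g_k$. We call this the *record* of the cell. The functions $v_k$ are not stored.

The matrix $\tilde C_k$ has range $c\nu$ in $\rho_k$, and $\tilde T_k$ has range $c\nu^2$. A record on level $k-1$ can therefore be computed in $c\ell^c$ operations from the records on level $k$ within distance $c\nu^2$. Records on level $J$ are computed from the data in the same way. The required lists of neighboring spatial cells are found in $cN\ell^c$ operations by sorting the representative points into boxes. This proves the first bound in (a).

Since $\rho_{k-1}\le\rho_k$, a record on level $k$ depends only on the data within $\rho_k$-distance $cJ\nu^2$. One changed value thus affects at most $c\ell^c$ records on each level. We recompute these from fine to coarse, which proves (b). The records are then exactly those of a new setup, so errors do not accumulate.

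To evaluate $\hat v(x)$, we need $v_k$ only on the cells within $\rho_k$-distance $cJ\nu^2$ of $x$. We compute the required values from coarse to fine by (4.2). This proves (c).

Finally, suppose that the data do not depend on time. A shift by one time block of level $k$ preserves the partitions on all levels $j\ge k$. So the records on level $k$ agree in all time blocks, except for $cJ\nu^2$ blocks at each end of the interval. It suffices to compute these blocks and one interior block, which costs $cN\ell^c$ operations in total. Data and records changed later are kept in a balanced search tree, at the price of one more factor $c\ell$. ∎

## 5. Applications and a counterexample

We first return to the control problem.

**COROLLARY 5.1 (Optimal control).** *Suppose that (M) holds, and consider (2.1) with any $\alpha>0$. Let one of the diagonal weights $O,B\ge0$ be the identity and let the other be arbitrary. After $cNn_t\ell^c$ operations, the optimal state $y$ and the optimal source $Bu$ are represented with $L^2$-errors at most $\varepsilon\|y_d\|$. Evaluating them at one point takes $c\ell^c$ operations. So does changing one value of $y_d$, of the arbitrary weight, or of a coefficient subject to (M).*

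*Proof.* Apply Theorem 4.3 with a tolerance $\varepsilon'$. Each of the listed changes affects a bounded number of entries in the data of (2.2). By (4.5) and $D=H-P^*P$,

$$\|\hat v-v\|+\|P(\hat v-v)\|+\|D(\hat v-v)\|\le c\,\varepsilon'\tau^{-2}\|v\|.$$

If $B=I$, then $v=y=y_d-GP^*Py_d$ and $u=Py$. If $O=I$, then $P^*$ takes the place of $P$, and $v=p=GPy_d$, $y=y_d-P^*p$ and $Bu=Dp$. In both cases $\|v\|\le c\tau^{-2}\|y_d\|$. The choice $\varepsilon'=\varepsilon\tau^4/c$ proves the claim and changes $\ell$ only by a constant factor. ∎

Next consider the discretized parabolic equation driven by white noise,

$$(I+\tau A_n)y_n=y_{n-1}+\sqrt\tau\,\xi_n,\qquad y_0=0.\tag{5.1}$$

The $\xi_n$ are independent standard Gaussian vectors with respect to the lumped spatial inner product. A *point observation* is a value $y(x)$, $x\in Z$, perturbed by an independent centered Gaussian error of any positive variance. The classical Kalman update for one such observation changes $N^2$ covariance entries.

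**COROLLARY 5.2 (Filtering and smoothing).** *Suppose that (M) holds in (5.1), with $\tau=4^{-J}\le h^2$. After a setup of $cNn_t\ell^c$ operations, or $cN\ell^c$ operations for time-independent coefficients, each of the following tasks takes $c\ell^c$ operations:*

(a) *inserting or deleting a point observation, at any place and time and in any order;*

(b) *evaluating the posterior mean $\bar y$ at one point, with error at most $\varepsilon\|\bar y\|$;*

(c) *evaluating the posterior covariance of $y(x)$ and $y(x')$, with error at most $\varepsilon$ times the product of their posterior standard deviations.*

*The bounds do not depend on the number, the positions or the variances of the observations.*

*Proof.* The prior density is proportional to $\exp(-\frac12\|Py\|^2)$. Start with $D=0$ and $f=0$, and let $m_x$ be the measure of the point $x$. An observation at $x$ with value $\zeta$ and variance $s^2$ adds $1/(s^2m_x)$ to $D(x)$ and $\zeta/(s^2m_x)$ to $f(x)$. The posterior mean is $Gf$. So (a) and (b) follow from Theorem 4.3, with $\varepsilon$ reduced by a constant times a fixed power of $\tau$.

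With $\phi_x=1_{\{x\}}/m_x$, the posterior covariance is $(G\phi_x,\phi_{x'})$. We keep a second copy of the data structure with zero right-hand side. One update and one evaluation give $(\hat G\phi_x,\phi_{x'})$, after which the update is undone. By (4.3) and $H\ge\kappa^{-2}I$, we have $\|H^{1/2}(\hat G-G)H^{1/2}\|\le\kappa^2\varepsilon$. Hence

$$\big|\big((\hat G-G)\phi_x,\phi_{x'}\big)\big|\le\kappa^2\varepsilon\,(G\phi_x,\phi_x)^{1/2}(G\phi_{x'},\phi_{x'})^{1/2}.$$

Rescaling $\varepsilon$ proves (c). ∎

For time-independent coefficients, $m$ observations are thus processed in $c(N+m)\ell^c$ operations in total. The number of time steps enters only through $\ell$.

Lemma 2.1, estimate (2.4) and Lemma 4.1 use only energy estimates and hold for systems as well. The results of Section 3 do not.

**PROPOSITION 5.3.** *The componentwise analogue of Theorem 3.1 and the analogue of Theorem 3.2 fail for symmetric elliptic systems of two equations in one dimension, with coefficient matrices whose eigenvalues are $1/2$ and $3/2$.*

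*Proof.* Take the uniform mesh of size $h$ on $(0,1)$, $b=1$, and

$$a_e=\begin{pmatrix}1&s_e\\ s_e&1\end{pmatrix},$$

where $s_e=\pm\frac12$ alternates from edge to edge. Let $w=(0,\varphi)$ and $g=\nabla\varphi$. At the node between consecutive edges $e$ and $e'$, the components of $P_0w$ are $\pm(g_e+g_{e'})/(2h)$ and $(g_e-g_{e'})/h$. Consequently

$$\max\varphi-\min\varphi\le\|g\|\le\sqrt2\,h\,\|P_0w\| .\tag{5.2}$$

Let $K$ be large and $k=\lfloor K/6\rfloor$. The constant function $v=(0,1)$ has $\|v\|_k=\lambda_k\le h^{-1/3}$. Choose $\chi=0$ on the first third of the interval and $\chi=1$ on the last third. A componentwise cut-off would have the form $w=(0,\varphi)$ with $\varphi(0)=0$ and $\varphi(1)=1$. By (5.2), $\|w\|_k\ge1/(\sqrt2h)$, which exceeds $\Lambda\|v\|_k$.

For the second claim, let $D$ vanish on the second component and tend to infinity on the first. For a cell $Q$ of level $k$, the function $G_k(0,1_Q)$ converges to the Galerkin solution $w=(0,\varphi)$ in the subspace with vanishing first component. Testing with $w$ gives $\|P_0w\|\le\|Pw\|\le1$, so $\varphi$ oscillates by at most $\sqrt2h$. Testing with $(0,1)$ shows that the mean of $\varphi$ is

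$$\frac{|Q|}{1+\lambda_k^2}\ge c^{-1}h^{5/6}.$$

Thus $\varphi\ge c^{-1}h^{5/6}$ everywhere, including cells at distance of order $h^{-1/6}$ from $Q$. This contradicts the decay in Theorem 3.2. ∎

## Appendix

*Proof of Lemma 2.1.* For a function $v$ on the nodes and $R\ge h$ we have

$$\sum_{|x_i-x_{i'}|\le R}m_im_{i'}|v_i-v_{i'}|^2\le cR^{d+2}\|\nabla v\|^2 .\tag{A.1}$$

To see this, subtract the mean from the piecewise linear interpolant, extend the result to $H^1(\mathbb R^d)$, and integrate the usual translation estimate over all shifts of length at most $R+ch$. The interpolant differs in $L^2$ by at most $ch\|\nabla v\|$ from the function which equals $v_i$ on the barycentric dual cell of $x_i$. This gives (A.1).

For a shift by $s$ time steps, write

$$v_{n+s}-v_n=\tau\sum_{l=1}^s(P_0v-\nabla^*a\nabla v)_{n+l}.$$

Test with $v_{n+s}-v_n$, and sum over those $n$ for which both indices lie in the time interval. Using $\|\nabla v\|^2\le\kappa\|P_0v\|\|v\|$, we obtain

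$$\|v_{\cdot+s}-v\|^2\le2s\tau\big(\|P_0v\|\|v\|+\kappa\|\nabla v\|^2\big)\le c\,s\tau\,\|P_0v\|\|v\| .\tag{A.2}$$

By Jensen's inequality, the sum in the second assertion is at most

$$c\,\omega_k^{-1}\iint_{\rho_k(x,x')\le r+c}|v(x)-v(x')|^2 .$$

Move from $x$ to $x'$ first in space and then in time. Apply (A.1) with $R=cr2^{-k}$ and (A.2) with $s\tau\le cr\lambda_k^{-1}$. This proves the second assertion, and hence the first one for $k\le K$. For $k>K$, points of one cell differ only in time, and (A.2) alone suffices. ∎

*Proof of Lemma 2.2.* (a) Let $z=R_j\nabla^*F$. Testing its equation with $z$ gives

$$\lambda_j\|z\|^2+\kappa^{-1}\|\nabla z\|^2\le\lambda_j\|F\|\,\|\nabla z\|.$$

Hence $\|R_j\nabla^*\|\le c\lambda_j^{1/2}$. Also $\|\nabla^*\|\le c\lambda_K^{1/2}$. The claim now follows from (2.5).

(b) Let $z=R_jf$. By (2.3) and Lemma 2.1, $\|z-\Pi_iz\|\le c2^{j-i}\|f\|$ for $i\ge j$. Write

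$$z=\Pi_jz+\sum_{i=j+1}^J(\Pi_i-\Pi_{i-1})z .$$

The inverse inequality for piecewise constant functions gives, for $2\le p\le\infty$,

$$\|R_jf\|_{L^p}\le c\sum_{i=j}^J\omega_i^{1/p-1/2}\,2^{j-i}\,\|f\| .\tag{A.3}$$

For $j=K$ we have $\omega_i=4^{K-i}\omega_K$. So $R_K$ maps $L^2$ to $L^\infty$ with norm at most $cJ\omega_K^{-1/2}$. Together with $\|\nabla^*\|\le c\lambda_K^{1/2}$, this proves (b) on level $K$.

For $j<K$ we use Moser's iteration. Define $\theta>1$ by $\frac12-\frac1{2\theta}=\frac1{d+3}$. Since $\omega_i\ge2^{-(d+2)(i-j)}\omega_j$, the sum in (A.3) is dominated by a geometric series for $p=2\theta$. Thus, for $R\in\{R_j,R_{j+1}\}$,

$$\|Rf\|_{L^{2\theta}}\le c\,\omega_j^{-(1-1/\theta)/2}\|f\|_{L^2}.$$

Jensen's inequality gives $|Rf|^s\le R|f|^s$ for $s\ge1$. Therefore

$$\|Rf\|_{L^{2\theta s}}\le\big(c\,\omega_j^{-(1-1/\theta)/2}\big)^{1/s}\|f\|_{L^{2s}} .$$

Apply this with $s=1,\theta,\theta^2,\dots$. Any product of $q-1$ factors $R_j$ or $R_{j+1}$ then maps $L^2$ to $L^p$, $p=2\theta^{q-1}$, with norm at most $c\omega_j^{-1/2}$.

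Choose $q\ge2$ with $\theta^{q-1}\ge J$ and $q\le cJ$. Every point has measure at least $c^{-1}2^{-(d+2)J}$, so $\|\cdot\|_{L^\infty}\le c\|\cdot\|_{L^p}$. Each product occurring in $S_j$ or $U_j$ has at least one further factor, which absorbs $\nabla^*$ as in (a). This proves (b).

(c) We use the exponential weights of Combes and Thomas [4]. Let $\phi$ be bounded and 1-Lipschitz in $\rho_j$, and let $0<\gamma\le1$. On an edge with end values $v_\pm$ and $\phi_\pm$,

$$h^2\,\nabla(e^{-\gamma\phi}v)\,\nabla(e^{\gamma\phi}v)=v_+^2+v_-^2-2v_+v_-\cosh\big(\gamma(\phi_+-\phi_-)\big)\ge-c\gamma^2\lambda_jh^2(v_+^2+v_-^2).$$

For the time difference,

$$(e^{\gamma\phi}\partial e^{-\gamma\phi}v,v)\ge\tau^{-1}(1-e^{\gamma\lambda_j\tau})\|v\|^2\ge-c\gamma\lambda_j\|v\|^2 .$$

For a fixed small $\gamma$ it follows that $\|e^{\gamma\phi}R_je^{-\gamma\phi}\|\le2$. If $j<K$, the same holds for $R_{j+1}$, because $\rho_j\le\rho_{j+1}$.

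Take for $\phi$ a truncated distance function. Then the entries of any product of at most $q+1$ of these resolvents are bounded by $c\,2^qe^{-\gamma\rho_j(x,x')}$. A factor $\nabla^*$ costs at most $c/h$. A $\rho_j$-ball of radius $s\ge1$ contains at most $cs\tau^{-1-d/2}$ points. Since $q\le cJ$ and $\tau=4^{-J}$, summation over all distances greater than $c_MJ$ gives at most $\tau^M$, if $c_M$ is large enough. ∎

## References

[1] D. R. Adams and L. I. Hedberg, *Function Spaces and Potential Theory*, Springer, Berlin, 1996.

[2] T. Bałaban, *Regularity and decay of lattice Green's functions*, Comm. Math. Phys., 89 (1983), pp. 571–597.

[3] S. C. Brenner, S. Liu, and L.-Y. Sung, *Multigrid methods for saddle point problems: Karush-Kuhn-Tucker systems*, arXiv:1811.12434, 2018.

[4] J. M. Combes and L. Thomas, *Asymptotic behaviour of eigenfunctions for multiparticle Schrödinger operators*, Comm. Math. Phys., 34 (1973), pp. 251–270.

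[5] A. Drăgănescu and J. Saraswat, *Optimal-order preconditioners for linear systems arising in the semismooth Newton solution of a class of control-constrained problems*, arXiv:1411.6065, 2014.

[6] N. Haaf and R. Herzog, *Preconditioned latent variable proximal point method for optimal control problems with control constraints*, arXiv:2610.16678, 2026.

[7] M. Jurek and M. Katzfuss, *Hierarchical sparse Cholesky decomposition with applications to high-dimensional spatio-temporal filtering*, arXiv:2006.16901, 2020.

[8] R. Kornhuber, D. Peterseim, and H. Yserentant, *An analysis of a class of variational multiscale methods based on subspace decomposition*, Math. Comp., 87 (2018), pp. 2765–2774.

[9] A. Målqvist and D. Peterseim, *Localization of elliptic multiscale problems*, Math. Comp., 83 (2014), pp. 2583–2603.

[10] K.-A. Mardal, B. F. Nielsen, and M. Nordaas, *Robust preconditioners for PDE-constrained optimization with limited observations*, BIT, 57 (2017), pp. 405–431.

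[11] P. Nag and M. Katzfuss, *From sparse precision to sparse covariance factors: Nearest-neighbor Vecchia for high-dimensional spatio-temporal filtering*, arXiv:2611.36692, 2026.

[12] H. Owhadi, *Multigrid with rough coefficients and multiresolution operator decomposition from hierarchical information games*, SIAM Rev., 59 (2017), pp. 99–149.

[13] H. Owhadi, L. Zhang, and L. Berlyand, *Polyharmonic homogenization, rough polyharmonic splines and sparse super-localization*, ESAIM Math. Model. Numer. Anal., 48 (2014), pp. 517–552.

[14] F. Schäfer, T. J. Sullivan, and H. Owhadi, *Compression, inversion, and approximate PCA of dense kernel matrices at near-linear computational complexity*, Multiscale Model. Simul., 19 (2021), pp. 688–730.

[15] J. Schöberl, R. Simon, and W. Zulehner, *A robust multigrid method for elliptic optimal control problems*, NuMa-Report 2010-01, Johannes Kepler University Linz, 2010; SIAM J. Numer. Anal., 49 (2011), pp. 1482–1503.

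[16] S. Takacs and W. Zulehner, *Convergence analysis of all-at-once multigrid methods for elliptic control problems under partial elliptic regularity*, SIAM J. Numer. Anal., 51 (2013), pp. 1853–1874.
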